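# A Characterization of the LP Matrices That Admit Dimension-Free Saddle Point Iterations on a Fixed Active Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every constraint matrix, this paper determines up to a polynomial the work that a saddle point iteration needs on its worst fixed active set. Any preconditioner is allowed, and the step lengths may be chosen with full knowledge of the problem. Let ω be the least number such that some simplex tableau has a border of at most ω variables and diagonal blocks of at most ω variables. A scheme with t rounds and q search directions that always reduces the residual by the factor 1/ω must have tq ≥ ω^{1/28}/144. Conversely, t = ω and q = 4ω+2 give the exact solution once the active set is known. For prescribed step lengths, a similar result holds with ω replaced by the size of the largest indecomposable block. No condition number enters either result.

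**Key words** linear programming; saddle point algorithm; iteration lower bounds; preconditioning; matroids

## Preface

In 1995, Shang, Zhang and Cheng [1] described an LP algorithm that uses only products with the constraint matrix. It is an extragradient method [2] with two step lengths. They analyzed it on a fixed active set and stated that its iteration count depends on a ratio g_max/g_min of characteristic roots and not on the dimensions. In 2023, Applegate, Hinder, Lu and Lubin [3] gave optimal rates for restarted methods in terms of a sharpness constant. In the same year, Cole, Hertrich, Tao and Végh [4] gave bounds in terms of the dimensions and the circuit imbalance of the matrix. This leaves a basic question open: for which matrices can the count really be made independent of the dimensions, given the best preconditioner and the best step rule?

The closest lower bounds are those of Nemirovsky [5], of [3], and of Dereziński, Epperly and Meyer [6]. Each constructs hard linear systems, and a preconditioner made for the given matrix would remove the difficulty. The lower bounds below hold for every matrix and every preconditioner. They rest on the fact that one preconditioner must serve all active sets.

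Arjevani and Shamir [7] earlier treated iterates as polynomials in the problem parameters. Here the parameters are the indicators of the active set, which allows the use of the polynomial methods of Minsky and Papert [8], Nisan and Szegedy [9], Huang [10], and Aaronson, Ben-David, Kothari, Rao and Tal [11]. In integer programming, a related structure theorem is the characterization of matrices with bounded Graver bases in [12].

The topics are taken in this order: (1) the class of methods and a sufficient condition; (2) the necessary condition for prescribed steps; (3) the necessary condition for adaptive steps, which is the main result (Theorem 8); and (4) examples and consequences.

## 1 Saddle Point Schemes and a Sufficient Condition

Let A be a real m×n matrix of rank m ≥ 1. The LP problem and its dual are

$$\max\ c^TX\quad\text{s.t. } AX+b=0,\ X\ge0,\qquad\quad \min\ b^T\lambda\quad\text{s.t. } A^T\lambda+c\le0. \tag{1}$$

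For S ⊂ [n] = {1,…,n}, let σ ∈ {0,1}ⁿ be its indicator and D_S = diag(σ). Let V_S be the span of the columns A_j with j ∈ S, and let r(S) = dim V_S. Polynomials in σ are taken to be multilinear, and norms are Euclidean. Matroid terms follow [13].

Suppose the active set is S, so that X vanishes outside S. Put w = AX+b and u = Aᵀλ+c. After a correction (D_Sξ, η) of (X, λ), the error vector of [1] is

$$R(\xi,\eta)=\begin{bmatrix}AD_S\xi+w\\ D_S(A^T\eta+u)\end{bmatrix}. \tag{2}$$

Call the triple (S, w, u) *solvable* if R has a zero.

**Definition.** A *scheme with t rounds and q directions* consists of q vectors (ξ_i, η_i). Their entries are polynomials in σ of degree at most t, whose coefficients are arbitrary functions of A, w and u. The scheme has *accuracy ε* if, for every solvable triple, some linear combination (ξ, η) of the q vectors satisfies

$$\|R(\xi,\eta)\|\le\varepsilon\|R(0,0)\|. \tag{3}$$

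A *prescribed scheme with t rounds* is a single correction (ξ, η) = G(σ)(w, u), where G is a matrix polynomial of degree at most t that depends only on A. It has accuracy ε if this correction satisfies (3) for every solvable triple.

Thus a round may apply D_S to any number of vectors. All linear algebra that depends only on A is free.

The main example is a *Krylov method* with arbitrary fixed preconditioners K₁ and K₂. It keeps a primal space and a dual space, both initially zero. In each step it picks ξ and η from these spaces by any rule. It then adds D_SK₁D_S(Aᵀη+u) to the first space and K₂(AD_Sξ+w) to the second. Its output is any point of the two spaces. On a fixed active set this covers the algorithm of [1] and the primal-dual hybrid gradient method, together with line searches, momentum, restarts, conjugate directions and Anderson mixing.

Every solvable triple occurs, up to scale, in an LP problem. Take

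$$b=-A\sigma+\tau w,\qquad c=\sigma-\mathbf 1+\tau u,\qquad (X,\lambda)=(\sigma,0). \tag{4}$$

For small τ > 0, this starting point is within O(τ) of a strictly complementary saddle point with active set S, and its error vector is τR(0,0). If the step coefficients stay bounded as τ → 0, projection on the orthant acts as D_S during any given number of steps. The lower bounds below therefore apply to actual runs of such methods.

**Theorem 1.** The output of T steps of a Krylov method lies in the span of a scheme with T+1 rounds and 2T directions. The same holds for consecutive runs of total length T.

*Proof.* Put

$$\xi_1=D_SK_1D_Su,\quad \eta_1=K_2w,\quad \xi_{i+1}=D_SK_1D_SA^T\eta_i,\quad \eta_{i+1}=K_2A\xi_i .$$

By induction, ξ_i and η_i have degree at most i+1, and after i steps the two spaces lie in span(ξ₁,…,ξ_i) and span(η₁,…,η_i). Take the directions (ξ_i, 0) and (0, η_i). A new run that starts from a point of the current spaces is a continuation of the old run. ∎

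**Definition.** For a basis B, the rows of the tableau A_B⁻¹A_{[n]∖B} are indexed by B and its columns by [n]∖B. The *border number* ω(A) is the least integer ω ≥ 1 with the following property. For some basis, [n] splits into one border and several blocks, each with at most ω elements, so that the tableau entry (i, j) is zero whenever i and j lie in different blocks. The *block number* ν(A) is defined in the same way with an empty border.

We have ω ≤ ν ≤ n, and ν is the size of the largest connected component of the column matroid. Row operations and column scalings change neither number.

**Theorem 2.** There is a prescribed scheme of accuracy 0 with ν rounds. There is a scheme of accuracy 0 with ω rounds and 4ω+2 directions.

*Proof.* Exact solutions are unaffected by row operations, so replace A by A_B⁻¹A.

(1) With an empty border, A is block diagonal, and so is the pseudoinverse (AD_S)⁺. Each of its entries depends on at most ν of the σ_j and so has degree at most ν. Take ξ = −(AD_S)⁺w and η = −(D_SAᵀ)⁺u.

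(2) With a border, we use the usual low rank correction. Setting the border rows and columns of the tableau to zero gives a block diagonal matrix A₀ with rank(A−A₀) ≤ ω. Each of the two equations R = 0 then has the form

$$(C+U_1U_2^T)x=z .$$

Here C is A₀D_S or its transpose, and U₁ and U₂ have ω columns. Each of U₁, U₂ and z is independent of S or is D_S times such a quantity.

Put Π = I − C⁺C. Any solution satisfies

$$x=C^+z-C^+U_1(U_2^Tx)+\Pi x .$$

The matrices U₂ᵀΠ and U₂ᵀΠU₂ have the same range. Hence Πx can be replaced by a vector ΠU₂α without changing Cx or U₂ᵀx. So there is a solution in the span of the 2ω+1 columns of C⁺z, C⁺U₁ and ΠU₂. As in step (1), these have degree at most ω. ∎

## 2 Necessary Condition for Prescribed Steps

Two known results are needed.

(a) For a connected matroid with at least two elements, Σ_S (−1)^{|S|} r(S) ≠ 0 (Crapo [14]).

(b) For a Boolean function f, let Λ(f) be the spectral norm of the graph formed by the edges of the cube along which f changes. Then Λ(f) ≥ √(deg f) (Huang [10], in the form of [11, Theorem 1]).

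**Theorem 3.** A prescribed scheme of accuracy 1/(12m) has t ≥ ½√(ν−1). If 0 < m < n and every m columns of A are independent, then t ≥ ½√(m(n−m)).

*Proof.* (1) Take u = 0. Then −AD_Sξ = L(S)w, where L is an m×m matrix polynomial of degree at most t+1. The range of L(S) lies in V_S. By (3), ‖w − L(S)w‖ ≤ ‖w‖/(12m) for w ∈ V_S. Thus

$$|\operatorname{tr}L(S)-r(S)|\le 1/12 . \tag{5}$$

(2) Assume ν ≥ 2. Fix an element j of a largest component, and let S range over the subsets of its other ν−1 elements. Put

$$f(S)=r(S\cup\{j\})-r(S),\qquad \varphi(S)=\operatorname{tr}L(S\cup\{j\})-\operatorname{tr}L(S).$$

The function f is Boolean. By (a) it has degree ν−1, so Λ(f) ≥ √(ν−1) by (b). The polynomial φ has degree at most t, and |φ−f| ≤ 1/6 by (5).

(3) It remains to show t ≥ Λ(f)/2. This type of inequality is due to [11], and a short proof follows. Let W be the adjacency matrix of the cube and Φ = diag(φ − ½), so that ‖Φ‖ ≤ 2/3. There are nonnegative unit vectors x and x′, supported on f = 1 and f = 0 respectively, with xᵀWx′ = Λ(f). Hence

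$$x^T(\Phi W-W\Phi)x'\ge\tfrac23\Lambda(f). \tag{6}$$

In the Fourier basis W is diagonal, and Φ connects only eigenvalues that differ by at most 2t. So xᵀe^{iθW}Φe^{−iθW}x′ is a trigonometric polynomial in θ of degree at most 2t, bounded by 2/3. Bernstein's inequality at θ = 0 bounds the left side of (6) by 4t/3. Thus t ≥ Λ(f)/2.

(4) If every m columns are independent, then ν = n, and f(S) = 1 exactly when |S| < m. The graph in (b) is then biregular with degrees m and n−m, apart from isolated vertices. So Λ(f) = √(m(n−m)). ∎

## 3 Necessary Condition for Adaptive Steps

Adaptive steps require a different argument, since the trace in (5) is no longer a polynomial. Theorem 4 replaces the best choice of steps by a rational function. Theorems 5 and 6 give two configurations of columns on which no such function exists. Theorems 7 and 8 show that a large border number forces one of the two.

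When m < n, let A* be a matrix whose rows are an orthonormal basis of ker A. It represents the dual matroid.

**Definition.** A matrix is *(d, ε)-tractable* if, for every unit vector w, there are a polynomial Q and a vector polynomial P of degree at most d with the following properties. For all S we have Q(S) > 0, and e(S) = P(S)/Q(S) satisfies

$$e(S)-w\in V_S,\qquad \|e(S)\|^2\le w^Te(S), \tag{7}$$

$$\|e(S)\|\le2\varepsilon\quad\text{if } w\in V_S. \tag{8}$$

By (7), dist(w, V_S) ≤ ‖e(S)‖ ≤ 1.

**Theorem 4.** Let m < n and ε > 0. If A has a scheme of accuracy ε with t rounds and q directions, then A and A* are both (d, ε)-tractable with d = 2(t+1)(q+1).

*Proof.* In each case we first find a matrix polynomial U(S) of degree at most t+1 with at most q+1 columns. Its columns will lie in V_S, and their span will be within ε of w whenever w ∈ V_S.

(1) For A, apply the scheme to (S, w, 0). This triple is solvable when w ∈ V_S. Take the columns AD_Sξ_i.

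(2) For A*, put u = A*ᵀw, a unit vector, and apply the scheme to ([n]∖S, 0, u). Suppose w = A*z₀ with z₀ supported on S. Then z₀ − u lies in the row space of A, so the triple is solvable. By (3), some combination η of the η_i gives a vector z = u + Aᵀη with ‖z − D_Sz‖ ≤ ε. Since A*z = w, we get ‖w − A*D_Sz‖ ≤ ε. Take the columns A*D_Su and A*D_SAᵀη_i.

(3) For ρ > 0 put

$$Q=\det(U^TU+\rho I),\qquad e=w-U(U^TU+\rho I)^{-1}U^Tw=\rho(UU^T+\rho I)^{-1}w .$$

By Cramer's rule, Q and P = Qe have degree at most d. The two expressions for e give the two parts of (7). As ρ → 0, the norm ‖e(S)‖ tends to the distance from w to the range of U(S). There are finitely many S, so (8) holds for small ρ. ∎

The first obstruction uses the one-in-a-box theorem of Minsky and Papert [8]. Take p boxes, each with 4p² Boolean variables. A polynomial that is positive exactly when every box contains a 1 has degree at least p.

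**Theorem 5.** Let I, K₁,…,K_p be disjoint subsets of [n] such that

(a) each K_i splits into 4p² parts, and each part together with I spans V_{I∪K_i};

(b) no K_i lies in the span of I and the other K_l.

If A is (d, ε)-tractable with ε < 1/(4p²), then d ≥ p.

*Proof.* Let Z be the span of all these columns. By (b), there are unit vectors y_i ∈ Z such that y_i is orthogonal to the columns in I and in every K_l with l ≠ i. Following Bang [15], choose signs that maximize the norm of v = Σ ±y_i. Changing one sign cannot increase the norm, so |y_iᵀv| ≥ 1. Thus w = v/‖v‖ lies in Z and satisfies |y_iᵀw| ≥ 1/p.

Let S consist of I and some of the parts. Use one Boolean variable for each part and one box for each K_i. If every box contains a 1, then V_S = Z, and (8) gives wᵀe(S) ≤ 2ε < 1/(2p²). If box i contains no 1, then y_i is orthogonal to V_S, and (7) gives wᵀe(S) ≥ 1/p². So Q/(2p²) − wᵀP is positive exactly when every box contains a 1. Its degree is at most d. ∎

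The second obstruction concerns columns in nearly general position. There Q may be small exactly where the rank changes, which hides that change. We avoid this by varying S in a way that leaves its distribution, and hence the mean of Q, unchanged.

From now on let d ≥ 8 and

$$p=d+1,\qquad \mu=\frac1{8p},\qquad k=2^{34}p^8,\qquad N=8p^2k,\qquad \ell=2^{22}p^5. \tag{9}$$

We use a special case of the inequality of Boucheron, Lugosi and Massart for configuration functions [16]. Let Z be the rank of a random set with independently chosen elements in a matroid of rank at most k. Then

$$\Pr(|Z-\mathbb EZ|\ge x)\le2e^{-x^2/(3k)}\qquad(0\le x\le k). \tag{10}$$

**Theorem 6.** Suppose r(I) = m−k. Let π be a probability distribution on a set J of at most kN indices outside I, such that

$$\pi\{j: y^TA_j\ne0\}\ge\mu\quad\text{for every nonzero } y\perp V_I. \tag{11}$$

If ε ≤ 1/k, then A is not (d, ε)-tractable.

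*Proof.* Suppose it is tractable, and put ζ = e^{−300p²}.

(1) *Weights.* Move the indices with π_j > 2/k from J into I. There are fewer than k/2 of them. Discard from J the indices with π_j < μ/(2kN), without rescaling π. Now k/2 < m − r(I) ≤ k, and (11) holds with μ/2 in place of μ.

(2) *Two nearby times.* Give each j ∈ J an independent exponential clock of rate π_j. Let S_x consist of I and the indices whose clocks have rung by time x. Put δ(S) = m − r(S). By step (1), δ(S_x) drops at rate at least μ/2 as long as it is positive.

Choose h with 𝔼δ(S_h) = 2ℓ, and put s = h + 16ℓ/μ. By (10),

$$\Pr(\ell\le\delta(S_h)\le3\ell)\ge1-\zeta. \tag{12}$$

A Poisson variable of mean 8ℓ is below 3ℓ with probability at most e^{−2ℓ} ≤ ζ. Therefore

$$\Pr(\delta(S_s)>0)\le2\zeta. \tag{13}$$

On average at most h clocks ring by time h, so h ≥ k/2 − 2ℓ ≥ k/4. The mean time needed to reach δ = 0 is at most 2k/μ. By (12) this time exceeds h with probability at least ½, so h ≤ 4k/μ. Hence

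$$k/4\le s\le6k/\mu,\qquad \mu/(8N)\le s\pi_j\le96p\quad(j\in J). \tag{14}$$

(3) *Choice of w.* Write H = S_h, and let g be a standard Gaussian vector in V_I^⊥. If δ(H) ≥ ℓ, then dist(g, V_H) < 1 has probability at most (0.7)^ℓ ≤ ζ/2. Also ‖g‖ ≤ 2√k with probability at least ¾. By averaging, there is a g ≠ 0 with ‖g‖ ≤ 2√k for which

$$\Pr_H\big(\delta(H)\ge\ell\ \text{ and }\ \operatorname{dist}(g,V_H)<1\big)\le\zeta .$$

Fix w = g/‖g‖ and its polynomials P and Q. Call H *good* if dist(w, V_H) ≥ 1/(2√k). By (12), H is good with probability at least 1 − 2ζ. For good H choose y_H with

$$y_H\perp V_H,\qquad y_H^Tw=1,\qquad \|y_H\|\le2\sqrt k,$$

and put F_H = Q − y_HᵀP. For every other H put F_H = 0.

From here on σ_j = 1 on I and σ_j = 0 outside I∪J. By (7),

$$F_H(S)=0\quad\text{whenever } I\subset S\subset H. \tag{15}$$

(4) *The size of Q.* Put h_j = 1 − e^{−hπ_j}, s_j = 1 − e^{−sπ_j} and Q̄ = 𝔼Q(S_s). The functions χ_j = (σ_j − s_j)/√(s_j(1−s_j)) and their products are orthonormal under the law of S_s. By (14), χ_j² ≤ 128pN·e^{96p}. Expand Q in these products and apply the Cauchy–Schwarz inequality. This gives

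$$(\max Q)^2\le\kappa\,\mathbb EQ(S_s)^2\le\kappa\,\bar Q\max Q,\qquad \kappa=(1+128pkN^2e^{96p})^d .$$

By (9) and p ≥ 9, we have κ ≤ (2^{116}p^{29}e^{96p})^d ≤ e^{113p²}. Thus

$$\max Q\le e^{113p^2}\bar Q. \tag{16}$$

(5) *A coupling with fixed marginals.* Given H and a parameter θ, put each j ∈ J into S independently with probability

$$\theta s_j\quad\text{if } j\notin H,\qquad\qquad \frac{s_j\,(1-\theta(1-h_j))}{h_j}\quad\text{if } j\in H. \tag{17}$$

These numbers lie in [0,1] if θ ≤ 1 and θ is at least

$$\frac{s_j-h_j}{s_j(1-h_j)}=\frac{1-e^{-(s-h)\pi_j}}{1-e^{-s\pi_j}}\le\frac{s-h}{s}+(s-h)\pi_j\le\frac{6(s-h)}{k}=\frac3{16p^2}=:\theta_0 .$$

The first inequality uses x/(1+x) ≤ 1 − e^{−x} ≤ x. For every θ ∈ [θ₀, 1], the index j belongs to S with total probability s_j, independently of the other indices. So S has the law of S_s.

Put Ψ(θ) = 𝔼F_H(S). Since F_H is multilinear, its conditional mean given H is its value at the numbers (17). Hence Ψ extends to a polynomial in θ of degree at most d. At θ = 0 all variables outside H vanish. By (15), F_H is then the zero polynomial in the remaining variables, so it does not matter that their values exceed 1. Thus

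$$\Psi(0)=0. \tag{18}$$

(6) *Contradiction.* Let θ ∈ [θ₀, 1]. If H is good and δ(S) = 0, then (8) gives |F_H(S) − Q(S)| ≤ 4ε√k·Q(S). The remaining event has probability at most 4ζ by (13) and step (3). On it, |F_H(S) − Q(S)| ≤ 2√k·Q(S). By (16),

$$|1-\Psi(\theta)/\bar Q|\le4\varepsilon\sqrt k+8\sqrt k\,\zeta e^{113p^2}\le\tfrac12\qquad(\theta_0\le\theta\le1). \tag{19}$$

Let β be the maximum of |1 − Ψ/Q̄| on [0,1]. By (18), β ≥ 1, and by (19) the maximum is attained in [0, θ₀]. Markov's inequality for polynomials bounds the derivative of 1 − Ψ/Q̄ on [0,1] by 2d²β. So

$$\beta\le\tfrac12+2d^2\theta_0\beta\le\tfrac12+\tfrac38\beta ,$$

which gives β < 1. This is a contradiction. ∎

**Definition.** A matrix A is *thick* if there is a set I such that V_I^⊥ has dimension k and, for every nonzero y ⊥ V_I, the vector Aᵀy has at least N nonzero entries.

Equivalently, for some set of coordinates, the vectors of the row space that are supported on that set form a k-dimensional space in which every nonzero vector has at least N nonzero entries.

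The next proof uses a theorem of Lemos and Oxley [17]. A connected matroid with at least two elements has at most cc*/2 elements, where c and c* are the sizes of its largest circuit and largest cocircuit.

**Theorem 7.** If ω(A) > 3kN², then A or A* is thick.

*Proof.* Let M be the column matroid. For as long as possible, choose disjoint sets F₁, F₂, … such that N²/2 < |F_i| ≤ N² and

$$M_i=\big(M/(F_1\cup\dots\cup F_{i-1})\big)\,|\,F_i$$

is connected. Let F be their union and M′ = M/F. Any bases of the M_i and of M′ together form a basis of M. By taking complements, the same is true of the dual matroids.

(1) Suppose at least 2k sets were chosen. By [17], each M_i has a circuit or a cocircuit with more than N elements. Suppose first that k of them have such a cocircuit C_i. For these, take a maximal independent subset of the hyperplane F_i∖C_i of M_i. For all other M_i, and for M′, take a basis. Let I be the union of these sets.

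Then r(I) = m−k, and any choice of one element from each C_i completes I to a basis. So there are N disjoint completions. A nonzero y ⊥ V_I has a nonzero product with some column of each completion. Thus A is thick. If instead k of the M_i have a large circuit, the same argument for the dual matroids shows that A* is thick.

(2) Suppose fewer than 2k sets were chosen, so that |F| ≤ 2kN². Call a circuit of M′ *short* if it has fewer than N elements. Take the finest partition of [n]∖F into classes such that every short circuit lies in one class.

Each class has at most N²/2 elements. Otherwise we could add overlapping short circuits one at a time until their union first exceeded N²/2 elements. This union would be connected and have at most N² elements, so it could have been chosen as a further F_i.

(3) In each class take a maximal independent set of M′, and let J be their union. Then J spans M′ and contains no short circuit. Choose a basis B′ ⊂ J of M′, and extend it by elements of F to a basis B of M.

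Suppose |J∖B′| ≥ k, and add k elements of J∖B′ to B. The vectors of ker A that are supported on the resulting set form a space of dimension k. The support of any nonzero one meets J in a dependent set of M′, which has at least N elements. Thus A* is thick.

(4) Suppose finally that |J∖B′| < k. Let the border consist of F and the classes that meet J∖B′. It has at most 3kN² elements. In every other class, the chosen independent set lies in B. So each nonbasic column of that class is a combination of the basic columns of the class and those of F. These classes serve as blocks, and ω(A) ≤ 3kN². This contradicts the hypothesis. ∎

**Theorem 8.** Let A be any real matrix of full row rank, and let ω = ω(A). Every scheme of accuracy 1/ω with t ≥ 1 rounds and q ≥ 1 directions satisfies

$$tq\ \ge\ \frac{\omega^{1/28}}{144}. \tag{20}$$

*Proof.* (1) Put ε = 1/ω and d = 2(t+1)(q+1), and use the parameters (9). Then 9 ≤ p ≤ 9tq. Suppose (20) fails. Then

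$$\omega>(16p)^{28}>192\cdot2^{102}p^{28}=3kN^2 .$$

In particular m < n and ε < 1/k < 1/(4p²). By Theorems 4 and 7, one of A and A* is both thick and (d, ε)-tractable. Rename that matrix A, and let I be the set that shows it is thick.

(2) From the contracted matroid M/I, remove a maximal independent set N times in succession. Let J be the union of the removed sets, so that |J| ≤ kN. For nonzero y ⊥ V_I put

$$C(y)=\{j\in J: y^TA_j\ne0\}.$$

If one of the removed sets misses C(y), then y is orthogonal to all the columns that remained at that stage. In that case J contains the whole support of Aᵀy. Otherwise each of the N removed sets meets C(y). In both cases |C(y)| ≥ N.

(3) By Theorem 6, no distribution on J gives mass at least μ to every C(y). There are finitely many such sets. By the minimax theorem, there is therefore a random set C(y) that contains each fixed j with probability less than μ.

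Draw 2p such sets independently. The expected fraction of one of them that is covered by the others is less than 2pμ = ¼. So it is more than half covered with probability less than ½. Hence in some outcome at least p of the sets are at most half covered. This gives vectors y₁,…,y_p and sets C_i ⊂ C(y_i) with

$$|C_i|\ge N/2=4p^2k,\qquad C_i\cap C(y_l)=\emptyset\quad(l\ne i). \tag{21}$$

(4) Let r̄ be the rank function of M/I. It is at most k, and it is positive on nonempty subsets of C_i. By (21), there is a minimal nonempty K_i ⊂ C_i with |K_i| ≥ 4p²r̄(K_i). By minimality, equality holds for K_i, and |K| ≤ 4p²r̄(K) for every K ⊂ K_i. By the partition theorem of Edmonds [18], these inequalities imply that K_i splits into 4p² independent sets. By counting, each of them spans K_i in M/I.

This is condition (a) of Theorem 5. Condition (b) holds because y_i is orthogonal to the columns in I and in every K_l with l ≠ i, but not to those in K_i. Theorem 5 now gives d ≥ p = d+1, a contradiction. ∎

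For Krylov methods, reduction by a constant factor is already enough.

**Theorem 9.** Let ω = ω(A) ≥ 2. Suppose a Krylov method, with any fixed preconditioners and any step rule, halves ‖R‖ within T steps for every solvable triple. Then

$$T\ \ge\ \frac{\omega^{1/56}}{24\lceil\log_2\omega\rceil}. \tag{22}$$

*Proof.* Put L = ⌈log₂ω⌉ and run the method L times in succession. Solvability is preserved from one run to the next. By Theorem 1, we obtain a scheme of accuracy 1/ω with tq ≤ 2TL(TL+1) ≤ 4(TL)². Now apply (20). ∎

## 4 Some Examples

(1) *One constraint.* For A = (1,…,1) with n ≥ 2, we have ν = n and ω = 1. For nonempty S, the only positive characteristic root of A_SᵀA_S is |S|, which lies in [1, n]. So Chebyshev steps reach accuracy 1/12 in O(√n) rounds, and the first bound of Theorem 3 is sharp up to a constant factor. With adaptive steps, one round is enough.

(2) *General position.* Suppose 0 < m < n and every m columns are independent. No tableau has a zero entry, so ω = min(m, n−m). When n = 2m, Theorems 2 and 3 show that the best prescribed scheme of accuracy 1/(12m) has between n/4 and n rounds. This holds whatever the numerical values of the entries are.

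(3) *Assignment constraints.* Take v sources and v sinks with v ≥ 4, and omit one redundant equation. Put p = ⌊√v/2⌋. Let I be the set of arcs at one source, and let K_i consist of 4p² arcs at the i-th of p other sources. Theorems 4 and 5 apply directly. Every scheme of accuracy less than 1/v satisfies 2(t+1)(q+1) ≥ ⌊√v/2⌋.

## 5 Significant Consequences and Limits of the Results

(a) A family of matrices has schemes of accuracy 1/n with bounded t and q if and only if its border numbers are bounded. The same holds with "polylogarithmic in n" in place of "bounded". In this model, the dimension-free problems are exactly those that split into small blocks joined by a few linking rows and columns.

(b) For prescribed steps and accuracy 1/(12m), the corresponding condition is a bounded block number. This includes step schedules and linear maps that have been tuned or learned for one particular matrix.

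(c) Clustering of the characteristic roots cannot remove the dependence on ω. Suppose that for every S some polynomial of degree at most T equals 1 at zero and has modulus at most ½ at the positive roots of A_SᵀA_S. Then a Krylov method halves ‖R‖ in 2T steps, so (22) holds with 2T in place of T.

(d) Apply (c) to Chebyshev polynomials. On the worst active set, the ratio g_max/g_min of the extreme positive roots grows at least as a fixed power of ω. In the worst case over b and c, the independence of dimension stated in [1] therefore requires a bounded border number.

(e) Theorem 2 assumes that the active set is known. It says nothing about the cost of finding that set.

(f) The lower bounds concern the worst b, c and starting point for a given A. They do not limit the number of iterations of methods that factorize A_S after identifying S, or of methods that leave the active set arbitrarily near a strictly complementary solution.

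(g) The exponent 1/28 has not been optimized, and its best value is left open.

## PUBLICATIONS

1 Shang Yi, Zhang Guoguang, Cheng Mengjin. A Discussion of the Saddle Point Algorithm for Large Scale LP Problems. Journal of National University of Defense Technology, Vol. 17, No. 1, 1995

2 G. M. Korpelevich. The Extragradient Method for Finding Saddle Points and Other Problems. Ekonomika i Matematicheskie Metody, Vol. 12, 1976

3 D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness. Mathematical Programming, Vol. 201, 2023

4 R. Cole, C. Hertrich, Y. Tao, L. A. Végh. A First Order Method for Linear Programming Parameterized by Circuit Imbalance. arXiv:2311.01959, 2023

5 A. S. Nemirovsky. Information-Based Complexity of Linear Operator Equations. Journal of Complexity, Vol. 8, 1992

6 M. Dereziński, E. N. Epperly, R. A. Meyer. The Matrix-Vector Complexity of Ax = b. arXiv:2602.04842, 2026

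7 Y. Arjevani, O. Shamir. On the Iteration Complexity of Oblivious First-Order Optimization Algorithms. International Conference on Machine Learning, 2016

8 M. Minsky, S. Papert. Perceptrons. MIT Press, 1969

9 N. Nisan, M. Szegedy. On the Degree of Boolean Functions as Real Polynomials. Computational Complexity, Vol. 4, 1994

10 H. Huang. Induced Subgraphs of Hypercubes and a Proof of the Sensitivity Conjecture. Annals of Mathematics, Vol. 190, 2019

11 S. Aaronson, S. Ben-David, R. Kothari, S. Rao, A. Tal. Degree vs. Approximate Degree and Quantum Implications of Huang's Sensitivity Theorem. arXiv:2010.12629, 2020

12 M. Briański, M. Koutecký, D. Král', K. Pekárková, F. Schröder. Characterization of Matrices with Bounded Graver Bases and Depth Parameters and Applications to Integer Programming. International Colloquium on Automata, Languages, and Programming, 2022

13 J. Oxley. Matroid Theory, Second Edition. Oxford University Press, 2011

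14 H. H. Crapo. A Higher Invariant for Matroids. Journal of Combinatorial Theory, Vol. 2, 1967

15 T. Bang. A Solution of the "Plank Problem". Proceedings of the American Mathematical Society, Vol. 2, 1951

16 S. Boucheron, G. Lugosi, P. Massart. A Sharp Concentration Inequality with Applications. Random Structures and Algorithms, Vol. 16, 2000

17 M. Lemos, J. Oxley. A Sharp Bound on the Size of a Connected Matroid. Transactions of the American Mathematical Society, Vol. 353, 2001

18 J. Edmonds. Minimum Partition of a Matroid into Independent Subsets. Journal of Research of the National Bureau of Standards, Vol. 69B, 1965
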